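# Tensor formats need exponential size for high-dimensional parametric obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For diffusion problems with countably many parameters, sparse polynomials and low-rank tensors converge at dimension-independent algebraic rates. We show that an obstacle destroys these rates. The coefficient, the forcing or the obstacle is given by a smooth trigonometric expansion whose amplitudes may decay at an arbitrarily high algebraic rate. If the free boundary is regular for a single parameter value, then every tree tensor network with mean-square error $\varepsilon^2$ has rank at least $\exp(c\varepsilon^{-\beta})$ for some $\beta>0$. This holds for every tree, ordering and univariate basis, and after quantization. It covers polynomial chaos and sparse grids, and it extends to shallow neural networks. Deep ReLU networks of size $O(\varepsilon^{-d-2}\log^2\varepsilon^{-1})$ approximate the same solution map. The proof rests on a resonance of three waves in the motion of the free boundary.

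## 1 Introduction

A membrane that is clamped at the boundary of a domain $D$ and pressed against an obstacle $\varphi$ satisfies

$$u\ge\varphi,\qquad -\operatorname{div}(\kappa\nabla u)\ge f,\qquad (u-\varphi)\big(\operatorname{div}(\kappa\nabla u)+f\big)=0 . \tag{1.1}$$

In uncertainty quantification, the data depend on a sequence $y$ of random parameters, and one seeks a surrogate for the map $y\mapsto u(\cdot,y)$.

Without the obstacle and for affine data, this map is holomorphic. If the modes of $\kappa$ decay like $j^{-s}$, sparse polynomials converge at every rate below $s-1/2$ [6]. Low-rank tensor formats inherit algebraic rates [4]. The best-known bounds for neural networks emulate polynomials or reduced bases [18, 26], so they do not show that networks are needed.

With the obstacle, polynomial chaos has been studied in [12, 29], and the loss of parametric regularity is a recognized difficulty. Schwab and Stein [25] and Eigel, Heiß and Schütte [7] instead build deep networks from iterative solvers. The experiments in [7] treat random coefficients and random-phase obstacles with up to 220 parameters, and the errors hardly depend on that number. This raises the question whether deep networks achieve something here that the established surrogates cannot.

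We prove that they do. For example, let $D$ be the unit ball in $\mathbb R^d$, $d\ge2$, and

$$f=-1,\qquad \varphi=-\frac1{4d},\qquad \kappa(x,y)=1+\frac12\sum_{j\ge1}y_j\,j^{-s}\cos(jx_1),\qquad s\ge 22. \tag{1.2}$$

Without the obstacle, $r$ polynomials give an error $O(r^{-s+1})$. With it, no tensor format of rank $r$ does better than a negative power of $\log r$. Deep networks still converge algebraically.

The closest lower bounds in the literature are of three kinds. For moving shocks, Kolmogorov widths give algebraic lower bounds for linear reduced models [23]. For classes of Lipschitz or $C^k$ operators, algebraic rates fail in the worst case [1, 20], which says nothing about a given PDE. Finally, deep or compositional models have been separated from shallow networks, superpositions and tensor networks by functions constructed for that purpose [8, 9, 21]. In the other direction, quantized tensor networks are near-optimal on isotropic, anisotropic and mixed Besov classes [3], so low smoothness alone does not explain their failure here. We know of no earlier exponential lower bound for all tree tensor formats for a fixed elliptic problem with decaying modes.

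Main contributions:

- The best rank-$r$ error lies between two negative powers of $\log r$ (Theorem 5.2). This holds for every problem satisfying Assumption 3.3, whatever the shape of its contact set.
- Deep networks are exponentially smaller than tree tensor networks of the same accuracy, and than shallow networks with moderate weights (Corollary 5.4 and Theorem 5.5).
- The third derivative of the free boundary with respect to the data is computed in the high-frequency limit (Theorem 4.2). It has a universal singularity, which forces large ranks across every balanced splitting of the parameters.

## 2 Preliminaries

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. Let $\Gamma=[-1,1]^{\mathbb N}$ carry the uniform probability measure. Constants $c,C>0$ may depend on $D$ and on the parametric model unless they are called absolute. We write $t_+=\max\{t,0\}$, and $\mathrm{sv}_n(H)$ is the $n$-th largest singular value of $H$.

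We use the following linear theory [2, 14] for uniformly elliptic equations $\operatorname{div}(\mathbf A\nabla z)=\operatorname{div}F+G$. Here $0<\alpha<1$, the coefficients are in $C^{n,\alpha}$ and the boundaries are of class $C^{n+1,\alpha}$.

- For $1<q<\infty$, the norm $\|z\|_{W^{1,q}}$ is bounded by the $L^q$ norms of $F,G$ and the $W^{1,q}$ norm of any extension of the boundary values.
- The norm $\|z\|_{C^{n+1,\alpha}}$ is bounded by the $C^{n,\alpha}$ norms of $F,G$, the $C^{n+1,\alpha}$ norm of the boundary values and $\|z\|_{L^1}$. This Schauder estimate also holds locally, and piecewise if $\mathbf A,F,G$ jump across a $C^{n+1,\alpha}$ interface.
- For $n\ge1$ and a smooth outward transversal field $Z$, the homogeneous equation with boundary condition $Z\cdot\nabla z+z=\zeta\in C^{n,\alpha}$ has a unique solution in $C^{n+1,\alpha}$.

The lower bound uses only one property of a tensor format. The *digits* of $y_j$ are the binary digits of $(y_j+1)/2$.

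**Definition 2.1 (Separable approximations).** A function $v\in L^2(D\times\Gamma)$ belongs to $\mathcal T_r$ if the following holds for every $\ell\in\mathbb N$ and every finite $S\subset\mathbb N$ with $|S|\ge2$. There is a partition $S=A\cup B$ with $|A|,|B|\ge|S|/3$ such that, for almost all $(x,y)$,

$$\operatorname{rank}\big(v(x,y^{\sigma,\tau})\big)_{\sigma\in\{0,1\}^A,\ \tau\in\{0,1\}^B}\le r .$$

Here $y^{\sigma,\tau}$ is obtained from $y$ by replacing the $\ell$-th digits of the $y_j$, $j\in S$, by $(\sigma,\tau)$.

**Lemma 2.2.** *The class $\mathcal T_r$ contains*

1. *all sums $\sum_{i\le r}v_i(x)\prod_jv_{i,j}(y_j)$ with real or complex factors,*
2. *all tensor trains and all hierarchical tensors on binary trees with ranks at most $r$,*
3. *all tree tensor networks whose cores have at most $r$ nonzero entries each.*

*In 2 and 3, the tree is arbitrary, and each leaf carries $x$, one parameter, or some of the digits of one variable.*

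*Proof.* In case 1 every partition works. In case 2 each leaf carries at most one of the selected digits. A train is cut after half of them. In a binary tree, descend from the root into the child with more selected digits until at most $2|S|/3$ remain, and cut there. In case 3 each core is a sum of $r$ elementary tensors, so it can be replaced by a binary tree with ranks at most $r$. ∎

Case 1 includes $r$-term expansions in polynomials, sparse grid bases, tensor wavelets, product kernels and Fourier features. Case 2 includes quantized tensor trains with any interleaving of the digits.

## 3 Parametric obstacle problem

Data are triples $\mathbf a=(\kappa,f,\varphi)$ in $\mathcal A=C^{20}(\overline D)^3$. The order 20 is not optimized. Data are *admissible* if $\kappa>0$ on $\overline D$ and $\varphi<0$ on $\partial D$.

**Problem 3.1.** Find $u\in H^1_0(D)$ with $u\ge\varphi$ such that

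$$\int_D\kappa\nabla u\cdot\nabla(v-u)\,dx\ge\int_Df(v-u)\,dx\qquad\text{for all }v\in H_0^1(D)\text{ with }v\ge\varphi .$$

The solution is unique and lies in $W^{2,q}(D)$ for all $q<\infty$ [16]. Set

$$L=\operatorname{div}(\kappa\nabla\,\cdot\,),\qquad w=u-\varphi,\qquad g=-f-L\varphi .$$

Then (1.1) reads $w\ge0$, $Lw\le g$, $w(Lw-g)=0$. The contact set is $\Lambda=\{w=0\}$, the free boundary is $\Sigma=\partial\Lambda$, and $\Omega=D\setminus\Lambda$.

**Definition 3.2.** Admissible data are *regular* if $\Lambda$ is the closure of a nonempty open set with $C^{10}$ boundary and $g>0$ on $\Lambda$.

This is the classical situation without singular free boundary points [5]. For the Laplacian, singular points are generically absent when $g=1$ and $d\le4$ [11], and for smooth $g>0$ in the plane [13].

**Assumption 3.3.** The data $\mathbf a(y)=\bar{\mathbf a}+\sum_{j\ge1}\psi_j(y_j)$ are admissible for all $y\in\Gamma$, and the following holds.

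1. *Decay.* There is $s_0\ge1$ with $\|\psi_j\|_{C^1([-1,1];\mathcal A)}\le Cj^{-1-s_0}$.
2. *Plane waves.* There are $\omega\in\mathbb R^d\setminus\{0\}$, $s\ge1$, distinct indices $j(n)$ and amplitudes $|\gamma_n|\ge cn^{-s}$, $n\in\mathbb N$, such that one fixed component of $\psi_{j(n)}(t)$ equals
$$t\,\gamma_n\cos(n\,\omega\cdot x+\vartheta_n)\qquad\text{or}\qquad\gamma_n\cos(n\,\omega\cdot x+\pi t),$$
and the other two vanish. This component is called *distinguished*. If it is $\kappa$, all obstacles are constant in $x$.
3. *Contact.* The data $\mathbf a^*=\mathbf a(y^*)$ are regular for at least one $y^*\in\Gamma$.

All other modes are arbitrary. Full Fourier or cosine expansions with sufficiently fast algebraic decay therefore satisfy the first two conditions. The assumption allows the three types of randomness tested in [7]: an affine coefficient, an additional random obstacle height, and an obstacle with random phases.

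Example (1.2) satisfies Assumption 3.3. For $y^*=0$ the function $w$ is radial. It vanishes on a ball of radius $r_0$ and has radial derivative $(|x|-r_0^d|x|^{1-d})/d$ outside. The boundary condition determines $r_0\in(0,1)$.

Assumption 3.3 is in force from now on. After a rotation and a dilation, $\omega\cdot x=x_1$.

## 4 Motion of the free boundary

The solution has a kink at the free boundary, and its ranks are governed by the way the position of this kink couples different parameters. The proofs for this section are in Appendix A.

### 4.1 Smooth dependence

Stability of regular free boundaries goes back to Schaeffer [24]. Serfaty and Serra [27] obtained two derivatives with respect to the obstacle. We need more derivatives and variable coefficients. A star marks objects that belong to $\mathbf a^*$.

**Lemma 4.1.** *On a ball $\mathcal U\subset\mathcal A$ around $\mathbf a^*$ there are maps $\mathbf a\mapsto\Phi_{\mathbf a}\in C^8(\overline D)^d$ and $\mathbf a\mapsto\hat w_{\mathbf a}\in C^8(\overline{\Omega^*})$, of class $C^8$ with bounded derivatives, with the following properties. The map $\Phi_{\mathbf a}$ is a diffeomorphism of $\overline D$ close to the identity, and*

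$$\Lambda_{\mathbf a}=\Phi_{\mathbf a}(\Lambda^*),\qquad w_{\mathbf a}\circ\Phi_{\mathbf a}=\hat w_{\mathbf a}\ \text{ on }\Omega^*,\qquad g_{\mathbf a}\ge c\ \text{ on }\Lambda_{\mathbf a}.$$

A *base point* is any $\mathbf a^0\in\mathbf a(\Gamma)$ in the concentric ball of half the radius. Given a base point, we move the origin to a point of $\Lambda_{\mathbf a^0}$ at which $x_d$ is maximal. Write $x=(x',x_d)$. For $(x,\mathbf a)$ in a neighborhood of $(0,\mathbf a^0)$ of fixed size,

$$\Omega_{\mathbf a}=\{x_d>\rho(x',\mathbf a)\},\qquad\rho(0,\mathbf a^0)=0,\qquad\nabla_{x'}\rho(0,\mathbf a^0)=0,$$

and $\rho$ is bounded in $C^8$. All constants below are uniform in the base point.

### 4.2 Resonance of three waves

Let $\kappa_0,g_0$ be the values of $\kappa,g$ at the origin for the base point. For integers $k_1,k_2,k_3$ and $R>0$, put $e_i=e^{\mathrm iRk_ix_1}$ and $\xi=k_1+k_2+k_3$. According to the distinguished component, let

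$$\dot{\mathbf a}_i=(\kappa_0e_i,0,0),\qquad(0,-g_0e_i,0)\qquad\text{or}\qquad\Big(0,0,\frac{g_0\,e_i}{\kappa_0R^2k_i^2}\Big).$$

Derivatives with respect to the data are extended to complex directions by multilinearity.

**Theorem 4.2.** *There are an absolute constant $\alpha\in(0,1/10)$ and a function $P=P(k_1,k_2,k_3)$, depending only on the distinguished component, with the following properties whenever no nonempty subsum of $k_1,k_2,k_3$ vanishes.*

*(i) If $R$ is sufficiently large and $|k_i|\le R^\alpha$, there is a number $c_0\in\mathbb C$ such that*

$$\Big|R\,\partial_{\mathbf a}^3\rho(x',\mathbf a^0)[\dot{\mathbf a}_1,\dot{\mathbf a}_2,\dot{\mathbf a}_3]-Pe^{\mathrm iR\xi x_1}-c_0\Big|\le R^{-\alpha}\qquad\text{for all }|x'|\le7/R .$$

*(ii) If $|k_1-K|,\ |k_2-K|,\ |k_3+2K|\le\Xi\le K/10$, then, with an absolute constant $P_*$,*

$$P=\begin{cases}\dfrac4{|k_3|}-\dfrac{2\,\xi_+^2}{|k_1k_2k_3|}&\text{if $f$ or $\varphi$ is distinguished},\\[2ex]\dfrac1K\Big(P_*-6\cdot\mathbf 1_{\xi>0}+O(\Xi/K)\Big)&\text{if $\kappa$ is distinguished}.\end{cases}$$

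The essential point is that $P$ is not smooth at the resonance $\xi=0$.

### 4.3 Mixed Hessians

Let $M$ be a large integer and set

$$K=8M^8,\qquad R=\lceil M^{29/\alpha}\rceil,\qquad k_a=K+8a+1\quad(1\le a\le M). \tag{4.1}$$

Let $\theta$ be the largest power of two not exceeding $R^{-5s}$. A *wave of frequency $n$* is an element of $\mathcal A$ whose distinguished component is $\gamma\cos(nx_1+\vartheta)$ with $|\gamma|\ge|\gamma_n|$, and whose other components vanish.

**Lemma 4.3.** *Let $M$ be sufficiently large and $\{1,\dots,M\}=A\cup B$ a partition with $|A|,|B|\ge M/3$. Then there is an integer $q\in[2K,3K]$ with the following property.*

*Let $\mathbf a^0$ be a base point. Let $h_a$ and $h_*$ be waves of frequencies $Rk_a$ and $Rq$ with $\|h_*\|_{\mathcal A}+\sum_a\|h_a\|_{\mathcal A}\le C$. Then for some $|x'|\le7/R$ and some $\mathbf a^1\in\{\mathbf a^0,\mathbf a^0+\theta^2h_*\}$, the matrix*

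$$H=\big(\partial^2_{\mathbf a}\rho(x',\mathbf a^1)[h_a,h_b]\big)_{a\in A,\,b\in B}$$

*satisfies $\mathrm{sv}_{\lfloor M/600\rfloor}(H)\ge\theta^4$.*

The third wave is chosen to resonate with many pairs that the partition separates. Using an extra input as a shift against an unknown partition is a device from communication complexity [19].

## 5 Expressivity

The proofs for this section are in Appendix B.

### 5.1 Tensor formats

Linear operations in $x$ turn the kink of $u$ into the phase $e^{\mathrm i\lambda\rho}$. The next lemma converts many large singular values of the mixed Hessian into an exponentially large rank. We write $\|X\|_{\rm rms}^2$ for the mean squared modulus of the entries of $X$.

**Lemma 5.1.** *Let $\theta=2^{-\ell}\le1/8$ and $Q=10\ell$. Let $H\in\mathbb R^{A\times B}$ satisfy $|A|,|B|,\|H\|\le1/\theta$ and $\mathrm{sv}_n(H)\ge\theta^4$. Suppose that for each of the $Q$ powers of two $\mu\in[\theta^2,\theta^{-8})$ there is a matrix $Y_\mu$ of rank at most $r$ with*

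$$\Big\|\big(e^{\mathrm i\mu\,\sigma^\top H\tau}\big)_{\sigma\in\{0,1\}^A,\,\tau\in\{0,1\}^B}-Y_\mu\Big\|_{\rm rms}^2\le\frac1{2Q}.$$

*Then $r^Q\ge\frac14(4/3)^n$.*

This leads to the main result.

**Theorem 5.2 (Logarithmic convergence of tensor formats).** *There is an absolute constant $C_0$ such that, under Assumption 3.3 and for all $r\ge2$,*

$$c\,(\log r)^{-C_0ds}\ \le\ \inf_{v\in\mathcal T_r}\|u-v\|_{L^2(D\times\Gamma)}\ \le\ C\,(\log r)^{-s_0}.$$

Thus a small error $\varepsilon$ requires $r\ge\exp(c\,\varepsilon^{-1/(C_0ds)})$. The lower bound holds a fortiori in the energy norm and for the worst case over $y$.

**Remark 5.3 (Finitely many parameters).** The proof uses only the frequencies $n\le3RK$, a fixed power of $M$. Its constants are uniform over the truncations of (1.2). If (1.2) is truncated after $p$ terms and $p$ is large, the accuracy $p^{-C_0ds}$ therefore requires rank at least $\exp(p^c)$.

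### 5.2 Neural networks

**Corollary 5.4 (Shallow networks).** *Let $\phi$ be 1-Lipschitz, $n\ge2$ and*

$$v(x,y)=\sum_{i\le n}v_i(x)\,\phi\big(\mathbf w_i\cdot y+\vartheta_i(x)\big),\qquad\|v_i\|_{L^2(D)}\le n,\quad\|\mathbf w_i\|_{\ell^1}\le n .$$

*Then $\|u-v\|_{L^2(D\times\Gamma)}\ge c(\log n)^{-C_0ds}$.*

Depth removes the obstruction. The following bound unrolls the projected Richardson iteration, as in [7, 25]. It completes the separation, and its exponent is not optimized.

**Theorem 5.5 (Deep networks).** *For $0<\varepsilon<1/2$ there are P1 hat functions $\lambda_i$ and a ReLU network $\Psi$ with at most $C\varepsilon^{-d-2}\log^2(1/\varepsilon)$ nonzero weights such that*

$$\sup_{y\in\Gamma}\Big\|u(\cdot,y)-\sum_i\Psi_i(y)\lambda_i\Big\|_{H^1(D)}\le\varepsilon .$$

## 6 Conclusion

One regular free boundary reduces the convergence of sparse polynomials and of all tree tensor formats from an arbitrarily high algebraic rate to a logarithmic one. Deep networks keep an algebraic rate that is independent of the number of parameters. This gives a rigorous reason for using deep surrogates such as those of [7].

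The results concern approximation and do not address training. They assume a smooth domain and fast decay, which is the most favorable setting for the classical methods, so they do not literally cover the experiments of [7]. The constant $C_0$ is large, and the sharp power of $\log r$ remains open. Tensor networks followed by a nonlinear postprocessing are not covered.

## Appendix A. Proofs for the free boundary

### Proof of Lemma 4.1

Let $\mathcal X^n$ consist of the functions that are $C^{n,1/2}$ on $\Lambda^*$ and on $\overline{\Omega^*}$ separately. Let $\nu$ be the outer normal of $\Lambda^*$, and choose $Z\in C_c^\infty(D)^d$ with $Z\cdot\nu>0$ on $\Sigma^*$. Extend functions $h\in C^{8,1/2}(\Sigma^*)$ to $\overline D$ by a bounded linear operator.

For small $h$, put $\Phi=\mathrm{id}+hZ$ and let $\chi$ be the indicator function of $\Phi(\Omega^*)$. Define $z$ by

$$Lz=g\chi\ \text{ in }D,\qquad z=-\varphi\ \text{ on }\partial D .$$

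Then $z\in W^{2,q}$ for all $q<\infty$. The function $p=Z\cdot\nabla z\in H_0^1(D)$ satisfies

$$Lp=\operatorname{div}\Big(g\chi Z+\big[\kappa(DZ+DZ^\top)-\operatorname{div}(\kappa Z)\,\mathrm{Id}\big]\nabla z\Big).$$

After pulling back by $\Phi$, these are two successive transmission problems with coefficients and right-hand sides in $\mathcal X^7$. Their solutions depend analytically on these quantities, by a Neumann series. Composition is a $C^8$ map from $C^{18}\times C^{8,1/2}$ to $C^{7,1/2}$. Hence $z\circ\Phi$ and $p\circ\Phi$ are $C^8$ functions of $(h,\mathbf a)$ with values in $\mathcal X^8$. So

$$\mathcal F(h,\mathbf a)=\big((p+z)\circ\Phi\big)\big|_{\Sigma^*}\in C^{8,1/2}(\Sigma^*)$$

is of class $C^8$. At $(0,\mathbf a^*)$ we have $z=w^*$ and $\mathcal F=0$.

At this point, the derivative $\dot z\in H_0^1(D)$ of $z$ in direction $h$ solves $L\dot z=-g(Z\cdot\nu)h\,\delta_{\Sigma^*}$. Since $w^*$ vanishes on $\Lambda^*$, the derivative $\partial_h\mathcal F[h]$ is the trace of $Z\cdot\nabla\dot z+\dot z$ from inside $\Lambda^*$.

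This operator is bijective. A prescribed trace in $C^{8,1/2}$ determines $\dot z\in C^{9,1/2}(\Lambda^*)$ through the oblique problem. The Dirichlet problem then determines $\dot z\in C^{9,1/2}(\overline{\Omega^*})$. The jump of the conormal derivative determines $h\in C^{8,1/2}$, because $g\,Z\cdot\nu>0$.

The implicit function theorem gives a $C^8$ map $h(\mathbf a)$ with $\mathcal F(h(\mathbf a),\mathbf a)=0$. The corresponding $z$ solves the homogeneous oblique problem in $\Phi(\Lambda^*)$, so it vanishes there by the maximum principle. On the interface, $z=\nabla z=0$, and the second normal derivative from outside is $g/\kappa\ge c$. Thus $z>0$ in an exterior collar of fixed width. Beyond the collar, $z>0$ because it is uniformly close to $w^*$. Finally, $Lz=g\chi\le g$. Therefore $z=w_{\mathbf a}$. ∎

### Proof of Theorem 4.2

Extend $\hat w_{\mathbf a}$ across $\Sigma^*$ by a bounded linear operator and compose with $\Phi_{\mathbf a}^{-1}$. This gives a function that is $C^8$ jointly in $(x,\mathbf a)$ and equals $w_{\mathbf a}$ on $\overline{\Omega_{\mathbf a}}$. For $I\subset\{1,2,3\}$, let $w_I$ be its derivative at $\mathbf a^0$ in the directions $\dot{\mathbf a}_i$, $i\in I$. Define $\rho_I,\kappa_I,g_I,\varphi_I$ likewise. Symbols without an index refer to $\mathbf a^0$. Put $k_I=\sum_{i\in I}k_i$ and $e_I=\prod_{i\in I}e_i$.

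For $I\ne\emptyset$, differentiation gives

$$Lw_I=g_I-\sum_{i\in I}\operatorname{div}(\kappa_i\nabla w_{I\setminus i})\ \text{ in }\Omega,\qquad w_I=-\varphi_I\ \text{ on }\partial D. \tag{A.1}$$

Here $g_I=0$ if $|I|\ge2$ or if $\kappa$ is distinguished.

Next consider a line transversal to $\Sigma$. Let a prime denote the derivative along it and $\rho$ the position of the free boundary on it. Differentiating the identities $w(\rho)=w'(\rho)=0$ with respect to the data gives, on $\Sigma$,

$$\begin{aligned}
w_i&=0,\qquad\qquad\ \ w''\rho_i=-w_i',\\
w_{ij}&=w''\rho_i\rho_j,\qquad w''\rho_{ij}=-w_{ij}'-w_i''\rho_j-w_j''\rho_i-w'''\rho_i\rho_j,\\
w_{123}&=-\textstyle\sum\big(w_{ij}'\rho_l+w_l''\rho_i\rho_j\big)-w'''\rho_1\rho_2\rho_3,\\
w''\rho_{123}&=-w_{123}'-\textstyle\sum\big(w_{ij}''\rho_l+w_l''\rho_{ij}+w_l'''\rho_i\rho_j+w'''\rho_{ij}\rho_l\big)-w''''\rho_1\rho_2\rho_3 .
\end{aligned}\tag{A.2}$$

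Unlabelled sums run over the three splittings $\{1,2,3\}=\{i,j\}\cup\{l\}$. We use (A.2) on normal lines in Step 1 and on vertical lines near the origin in Step 3. In both cases $w''\ge c$.

The exponent $\alpha$ is fixed at the end of Step 3. Until then, $X\lesssim Y$ means $X\le C_\alpha R^{C\alpha}Y$ with an absolute constant $C$ in the exponent. We write $F=\mathcal O_n(R^{-m})$ if $\|F\|_{C^{j,\alpha}}\lesssim R^{j-m}$ for $0\le j\le n$. This notation is multiplicative, and $e_I=\mathcal O_n(1)$.

**Step 1: A global bound.** Let $I\neq\emptyset$. If $f$ or $\varphi$ is distinguished, set $N_I=0$. If $\kappa$ is distinguished, use the laminate corrector from homogenization,

$$N_I=\frac{m_I\,\partial_1w}{\mathrm iRk_I},\qquad m_I=|I|!\,(-\kappa_0/\kappa)^{|I|}e_I .$$

Set $z_I=w_I-N_I$ and $z_\emptyset=0$. We claim that

$$\|z_I\|_{W^{1,1+\alpha}(\Omega)}\lesssim R^{-1},\qquad\nabla z_I=\mathcal O_{3-|I|}(R^{-1})\ \text{ on $\overline\Omega$ away from }\partial D. \tag{A.3}$$

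In the coefficient case, $\kappa m_I+\sum_{i\in I}\kappa_im_{I\setminus i}=0$ and $\nabla N_I=(m_I\partial_1w,0,\dots,0)+\mathcal O_2(R^{-1})$. The terms of order one in the first component of the flux therefore cancel. The only remaining flux of order one is $\kappa_i(0,\partial_2w,\dots,\partial_dw)$ for $I=\{i\}$. Its divergence has the form $e_iG$ with $G$ independent of $R$, and

$$e_iG=\partial_1\Big(\frac{e_iG}{\mathrm iRk_i}\Big)-\frac{e_i\,\partial_1G}{\mathrm iRk_i}.$$

The same identity applies to $g_i=g_0e_i$ in the forcing case. In the obstacle case, $g_i=-\operatorname{div}(\kappa\nabla\varphi_i)$ with $\nabla\varphi_i=\mathcal O_2(R^{-1})$. Thus in all cases

$$Lz_I=\operatorname{div}F_I+G_I-\sum_{i\in I}\operatorname{div}(\kappa_i\nabla z_{I\setminus i}),\qquad F_I,G_I=\mathcal O_2(R^{-1}).$$

On $\partial D$ we have $z_I=-N_I-\varphi_I=\mathcal O_1(R^{-1})$. Cutting this function off at distance $1/R$ from $\partial D$ gives an extension with $W^{1,1+\alpha}$ norm $\lesssim R^{-1}$.

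Now argue by induction on $|I|$. Since $\partial_1w=0$ on $\Sigma$, the function $N_J$ vanishes there and its $j$-th normal derivative is of order $R^{j-2}$. For $\emptyset\ne J\subsetneq I$, the induction hypothesis therefore gives

$$\partial_\nu^jw_J|_\Sigma=\mathcal O_{4-|J|-j}(R^{j-2}),\qquad1\le j\le4-|J| .$$

By (A.2), $z_I|_\Sigma=w_I|_\Sigma=\mathcal O_{4-|I|}(R^{-2})$. The $W^{1,1+\alpha}$ estimate yields the first part of (A.3). The local Schauder estimate then yields the second.

**Step 2: The half-space problem.** On $\{X_d\ge0\}$ we seek functions $V_I(X_d)e^{\mathrm ik_IX_1}$ with $V_\emptyset=X_d^2/2$. With frozen and normalized coefficients, (A.1) becomes

$$V_I''-k_I^2V_I=\begin{cases}\mathbf 1_{|I|=1}&\text{if $f$ or $\varphi$ is distinguished},\\ \sum_{i\in I}\big(k_Ik_{I\setminus i}V_{I\setminus i}-V_{I\setminus i}''\big)&\text{if $\kappa$ is distinguished}.\end{cases}\tag{A.4}$$

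Impose (A.2) at $X_d=0$, with $V_I$ and numbers $P_I$ in place of $w_I$ and $\rho_I$. Since $k_I\ne0$, this recursively determines the $P_I$ and unique bounded solutions $V_I$, $I\ne\emptyset$. As $1\le|k_I|\lesssim1$, these solutions and their first six derivatives are $\lesssim1$. Define $P=P_{123}$.

Vertical translation produces further solutions. Take formal variables with $t_i^2=0$, let $t^I=\prod_{i\in I}t_i$, and set

$$\overline W=\sum_It^IV_Ie^{\mathrm ik_IX_1},\qquad\bar\rho=\sum_{I\ne\emptyset}t^IP_Ie^{\mathrm ik_IX_1},\qquad\mathbf c=\sum_{I\ne\emptyset}t^Ic_I\quad(c_I\in\mathbb C).$$

Define $W^{\mathbf c}=\overline W(X_1,X_d-\mathbf c)$ by its finite Taylor series. The coefficients of the half-space equations do not depend on $X_d$. Moreover, (A.2) just says that $\overline W$ and $\partial_d\overline W$ vanish at $X_d=\bar\rho$. Hence the coefficients $W_I^{\mathbf c}$ of $W^{\mathbf c}$ satisfy the same equations, and they satisfy (A.2) with the free boundary $\bar\rho+\mathbf c$.

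For $I\neq\emptyset$, the function $W^{\mathbf c}_I$ is $-c_IX_d$ plus a bounded function that depends polynomially on the $c_J$ with $J\subsetneq I$.

**Step 3: Comparison.** Use the coordinates $X'=Rx'$ and $X_d=R(x_d-\rho(x',\mathbf a^0))$. Put $W_I=R^2\kappa_0w_I/g_0$. The pairs $(W_I,R\rho_I)$ satisfy (A.2) on $\{X_d=0\}$. For $n=0,\dots,3$, let $R_n=R^{10^{-n-1}}$ and let $B_n$ be the upper half-ball of radius $R_n$.

Taylor's formula gives $\|W_\emptyset-X_d^2/2\|_{C^5(B_0)}\le CR_0^3/R$. The function $\partial_1w$ vanishes to second order at the origin, because the $x_1$-direction is tangential there. Hence the rescaled corrector $R^2N_I$ is $\lesssim R_0^2/R$ in $C^5(B_0)$. With (A.3) we obtain

$$\|\nabla W_I\|_{C^{3-|I|,\alpha}(B_0)}\lesssim1\qquad(I\ne\emptyset).$$

The coefficients and sources of the transformed equations differ from the frozen ones by $\lesssim R_0/R$ in $C^3(B_0)$. So $W_I$ satisfies the half-space equation up to an error $\operatorname{div}F+G$, where $F,G\lesssim R_0^2/R\le R_0^{-5}$ in $C^{3-|I|,\alpha}(B_0)$.

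We show by induction on $n=|I|$ that constants $|c_I|\lesssim1$ can be chosen with

$$\|W_I-W_I^{\mathbf c}\|_{C^{4-n,\alpha}(B_n)}\lesssim R_n^{-5}. \tag{A.5}$$

The case $n=0$ has been shown. For $n\ge1$, provisionally set $c_I=0$ and let $E=W_I-W_I^{\mathbf c}$. On $B_{n-1}$ we have $|\nabla E|\lesssim1$ and $\Delta E=\operatorname{div}F+G$. By the induction hypothesis and (A.2), the $C^{3-n,\alpha}$ norms of $F,G$ and the $C^{4-n,\alpha}$ norm of $E|_{X_d=0}$ are $\lesssim R_{n-1}^{-5}$.

Take a dilate of a fixed smooth domain that lies between $\frac34B_{n-1}$ and $B_{n-1}$. On it, solve $\Delta\tilde E=\operatorname{div}F+G$ with boundary values $E(X',0)$. Scaling gives $|\tilde E|\lesssim R_{n-1}^{-3}$. Schauder estimates on unit balls give the same bound in $C^{4-n,\alpha}(\frac12B_{n-1})$.

The difference $U=E-\tilde E$ is harmonic on $\frac12B_{n-1}$, vanishes on $\{X_d=0\}$, and has gradient $\lesssim1$. By odd reflection, $|D^jU|\lesssim R_{n-1}^{1-j}$ on $\frac14B_{n-1}$. Consequently,

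$$\|U-\partial_dU(0)X_d\|_{C^5(B_n)}\lesssim R_n^2/R_{n-1}=R_n^{-8}.$$

The choice $c_I=-\partial_dU(0)$ proves (A.5).

Inserting (A.5) into (A.2) gives

$$|R\rho_{123}-Pe^{\mathrm i\xi X_1}-c_{123}|\le C_\alpha R^{C\alpha-5\cdot10^{-4}}\qquad\text{for }|X'|\le7 .$$

A sufficiently small absolute $\alpha$ yields (i).

**Step 4: The symbol.** If $f$ or $\varphi$ is distinguished, (A.2) and (A.4) give

$$V_i=\frac{e^{-|k_i|X_d}-1}{k_i^2},\qquad P_i=\frac1{|k_i|},\qquad V_{ij}=\frac{e^{-|k_{ij}|X_d}}{|k_ik_j|},\qquad P_{ij}=\frac{|k_{ij}|-|k_i|-|k_j|}{|k_ik_j|},$$

and then

$$V_{123}=\frac{\sum(|k_{ij}|-|k_l|)}{|k_1k_2k_3|}\,e^{-|\xi|X_d},\qquad P=\frac{|\xi|\sum(|k_{ij}|-|k_l|)-\sum(k_{ij}^2-k_l^2)}{|k_1k_2k_3|}-\sum P_{ij}.$$

We always have $\sum(k_{ij}^2-k_l^2)=\xi^2$. In the range of (ii), we also have $\sum(|k_{ij}|-|k_l|)=-\xi$, $P_{12}=0$ and $P_{13}=P_{23}=-2/|k_3|$. This is the first formula.

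If $\kappa$ is distinguished, then $V_i=(1-e^{-|k_i|X_d})/k_i^2$. By (A.4), $V_{ij}$ tends to $-1/(k_ik_j)$ at infinity. The right-hand side $F$ of the equation for $V_{123}$ therefore tends to

$$F_\infty=-2\xi\Big(\frac1{k_1}+\frac1{k_2}+\frac1{k_3}\Big).$$

Testing that equation with $e^{-|\xi|X_d}$ gives

$$-V_{123}'(0)=\frac{F_\infty}{|\xi|}+|\xi|V_{123}(0)+\int_0^\infty(F-F_\infty)\,e^{-|\xi|X_d}\,dX_d .$$

Hence $P=-2\operatorname{sgn}(\xi)(k_1^{-1}+k_2^{-1}+k_3^{-1})+\tilde P$, where $\tilde P$ collects the last two terms and the remaining terms of (A.2).

The function $\tilde P$ is defined for real frequencies and is homogeneous of degree $-1$. On the box of half-width $1/10$ around $(1,1,-2)$, all $k_i$ and $k_{ij}$ stay away from zero. There $V_i$ and $V_{ij}$ depend smoothly on the frequencies, and $F-F_\infty$ decays exponentially together with its frequency derivatives. So $\tilde P$ is Lipschitz on this box, including across $\xi=0$. The second formula follows with $P_*=3+\tilde P(1,1,-2)$. ∎

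### Proof of Lemma 4.3

There are at least $2M^2/9$ pairs in $A\times B$ and fewer than $2M$ possible sums. Hence for some $n_0\le2M$ the set $A_0=\{a\in A:n_0-a\in B\}$ has at least $M/9$ elements. Put $q=2K+8n_0-1$.

For $\nu=0,\dots,7$, let $x_\nu'=(\pi\nu/(4R),0,\dots,0)$ and define

$$T_{ab}=\frac18\sum_{\nu=0}^7e^{-3\pi\mathrm i\nu/4}\,\partial_{\mathbf a}^3\rho(x_\nu',\mathbf a^0)[h_a,h_b,h_*],\qquad a\in A,\ b\in B.$$

Expand the three cosines into exponentials. Theorem 4.2(i) applies to all eight sign patterns, since $k_a,k_b,q$ are distinct, odd and at most $R^\alpha$.

The sum over $\nu$ removes the constants $c_0$ and keeps only total frequencies congruent to $3$ modulo $8$. As $k_a\equiv k_b\equiv-q\equiv1\pmod8$, only the pattern $(k_a,k_b,-q)$ survives. Thus

$$T_{ab}=R^{-1}\zeta_a\zeta_b\zeta_*\big(P(k_a,k_b,-q)+O(R^{-\alpha})\big),\qquad|\zeta_a|,|\zeta_b|,|\zeta_*|\ge c(3RK)^{-s},$$

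where each factor $\zeta$ depends only on the corresponding wave.

Restrict to rows $a\in A_0$ and columns $b=n_0-a'$ with $a'\in A_0$. Then $\xi=8(a-a')+3$. By Theorem 4.2(ii) and (4.1), the bracket equals

$$\text{const}-\varpi\big(\mathbf N_{aa'}+O(M^{-5})\big),$$

where $(\varpi,\mathbf N_{aa'})$ is either $(K^{-3},\xi_+^2)$ or $(6/K,\mathbf 1_{\xi>0})$.

Group $A_0$ into blocks of four successive elements, discarding at most three. In each block, combine the rows of $\mathbf N$ with the weights of the third divided difference in $a$. These weights have moduli in $[M^{-3},1]$, so this row operation has norm at most $2$. Keep only the columns $a'$ that are last in their block.

On any block not containing $a'$, the column $a'$ is zero or a polynomial of degree at most two, so it is annihilated. On its own block, its only nonzero entry is $\mathbf N_{a'a'}\ge1$. The result is a diagonal matrix with entries of modulus at least $M^{-3}$. Hence $\mathrm{sv}_{\lfloor M/36\rfloor}(\mathbf N)\ge M^{-3}/2$.

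The error matrix has norm $O(M^{-4})$, and the constant matrix has rank at most one. For $m=\lfloor M/36\rfloor-1$ and large $M$, it follows that

$$\mathrm{sv}_m(T)\ge c\,R^{-1}(3RK)^{-3s}K^{-3}M^{-3}\ge\theta .$$

Let $H^{\nu,\iota}$ be the mixed Hessian at $(x'_\nu,\mathbf a^0+\iota\theta^2h_*)$ for $\iota\in\{0,1\}$. Since $\rho$ is bounded in $C^4$ and the norms of the waves have a bounded sum,

$$\frac18\sum_\nu e^{-3\pi\mathrm i\nu/4}\big(H^{\nu,1}-H^{\nu,0}\big)=\theta^2T+O(\theta^4)$$

in operator norm. The $m$-th singular value of this matrix is at least $\theta^3/2$. For $n=\lfloor M/600\rfloor$ we have $16n\le m$. By Weyl's inequality, one of the sixteen Hessians satisfies $\mathrm{sv}_n\ge\theta^3/4\ge\theta^4$. ∎

## Appendix B. Proofs of the expressivity results

### Proof of Lemma 5.1

The proof combines the maximal volume principle [15], a robust form of an argument of Odlyzko [22], and the dyadic frequencies of phase estimation [17].

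Suppose $X$ has at most $1/\theta$ columns and $\mathrm{sv}_m(X)>0$. Then some $m$ of its columns form a matrix with least singular value at least $\theta\,\mathrm{sv}_m(X)$. To see this, project onto the first $m$ left singular vectors to obtain a matrix $Y$ with $m$ rows. Choose an $m\times m$ submatrix $Y_0$ with maximal $|\det Y_0|$. By Cramer's rule, the entries of $Y_0^{-1}Y$ are bounded by one. Hence $\|Y_0^{-1}Y\|\le1/\theta$, which gives the claim.

Choose in this way a set $B_0$ of $n$ columns of $H$, with least singular value at least $\theta^5$. Applying the claim to the transpose, every $B'\subset B_0$ admits a set $A'$ of $|B'|$ rows for which $H_{A'B'}$ has least singular value at least $\theta^6$.

Let $\sigma,\sigma'$ be independent and uniform in $\{0,1\}^A$, and put $z=H^\top(\sigma-\sigma')$. Call $b$ *small* if $|z_b|<7\theta^8$. Fix $\sigma'$ and the entries of $\sigma$ outside $A'$. At most one choice of the remaining entries makes all $b\in B'$ small, because $14\theta^{8}\theta^{-1/2}<\theta^6$. Therefore

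$$\mathbb P(\text{all }b\in B'\text{ are small})\le2^{-|B'|}. \tag{B.1}$$

Regard the rows $\phi^\mu_\sigma=(e^{\mathrm i\mu\sigma^\top H\tau})_\tau$ as unit vectors for the uniform measure on $\{0,1\}^B$. Put $\phi_\sigma=\bigotimes_\mu\phi_\sigma^\mu$. Then

$$|\langle\phi_\sigma,\phi_{\sigma'}\rangle|=\prod_{b\in B}\prod_\mu|\cos(\mu z_b/2)| .$$

Use the identity $\prod_{j=0}^{Q-1}\cos(2^jt)=\sin(2^Qt)/(2^Q\sin t)$ with $t=\theta^2z_b/2\in[-1,1]$. It bounds the inner product over $\mu$ by $\pi\theta^8/|z_b|$, which is at most $1/2$ unless $b$ is small. By (B.1), the operator $\mathbf R=\mathbb E\,\phi_\sigma\phi_\sigma^*$ satisfies

$$\|\mathbf R\|_{\rm HS}^2=\mathbb E|\langle\phi_\sigma,\phi_{\sigma'}\rangle|^2\le\mathbb E\prod_{b\in B_0}\Big(\frac14+\mathbf 1_{b\text{ small}}\Big)\le\Big(\frac34\Big)^n .$$

Let $\Pi_\mu$ be the orthogonal projection onto the row space of $Y_\mu$. Then $\Pi=\bigotimes_\mu\Pi_\mu$ has rank at most $r^Q$, and

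$$\operatorname{tr}(\Pi\mathbf R)=\mathbb E\prod_\mu\|\Pi_\mu\phi_\sigma^\mu\|^2\ge1-\sum_\mu\mathbb E\|(\mathrm{Id}-\Pi_\mu)\phi_\sigma^\mu\|^2\ge\frac12 .$$

The Cauchy–Schwarz inequality gives $\frac14\le r^Q(3/4)^n$. ∎

### Proof of the lower bound in Theorem 5.2

Let $M$ be large, take $K,R,k_a$ and $\theta=2^{-\ell}$ from Section 4.3, and put $\eta=\theta^{27}$. We show that

$$v\in\mathcal T_r,\quad\|u-v\|_{L^2(D\times\Gamma)}\le\eta^{d+2}\qquad\Longrightarrow\qquad\log r\ge\sqrt M . \tag{B.2}$$

The lower bound follows by choosing $M>(\log r)^2$ minimal among the large integers, since $\eta^{d+2}\ge M^{-Cds}$ with an absolute $C$.

**Step 1: A discrete cube of parameters.** Apply Definition 2.1 to the digit position $9\ell$ and the set $S=\{j(Rk_a):1\le a\le M\}$. This gives a partition $\{1,\dots,M\}=A\cup B$, and Lemma 4.3 gives $q$. Select these $M$ digits together with the digit at position $2\ell$ of $y_{j(Rq)}$. For $y\in\Gamma$, let $\mathcal E(x,y)^2$ be the mean of $|u-v|^2$ over all values of the $M+1$ selected digits. Then $\|\mathcal E\|_{L^2(D\times\Gamma)}\le\eta^{d+2}$.

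Consider the $y$ for which $\mathbf a(y)$ lies in the ball concentric with $\mathcal U$ of a quarter of its radius. They form a nonempty open subset of $\Gamma$, whose measure is positive and independent of $M$. We can therefore fix such a $y$ with

$$\|\mathcal E(\cdot,y)\|_{L^2(D)}\le C\eta^{d+2},$$

and such that the rank bound holds for almost every $x$ and both values of the extra digit.

Setting the selected digits to zero gives a base point $\mathbf a^0$. Switching the digit at position $\ell'$ of $y_{j(n)}$ from $0$ to $1$ adds $2^{-\ell'}$ times a wave of frequency $n$ to the data. For random phases, this follows from the formula for a difference of cosines. By the decay assumption, the resulting waves $h_a,h_*$ have a bounded sum of norms.

Lemma 4.3 now provides $x'$, $\mathbf a^1$ and $H$. Fix the extra digit according to $\mathbf a^1$. The remaining digits produce the data

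$$\mathbf a^{\sigma,\tau}=\mathbf a^1+\theta^9\Big(\sum_{a\in A}\sigma_ah_a+\sum_{b\in B}\tau_bh_b\Big).$$

Write $\rho^{\sigma,\tau}=\rho(x',\mathbf a^{\sigma,\tau})$. Then $\rho^{\sigma,\tau}=\rho^{0,0}+O(\theta^9)$, $\|H\|\le C$, and

$$\rho^{\sigma,\tau}=\rho^{\sigma,0}+\rho^{0,\tau}-\rho^{0,0}+\theta^{18}\sigma^\top H\tau+O(\theta^{27}). \tag{B.3}$$

**Step 2: Sampling in space.** For $\bar x\in[0,\eta)^d$, consider the points

$$x_j=(x',\rho^{0,0}+j\eta)+\bar x,\qquad|j|\le\theta/\eta+3 .$$

As $\bar x$ varies, they fill disjoint cubes. Hence we can fix $\bar x$ such that the rank bound holds at every $x_j$ and

$$\sum_j\mathcal E(x_j,y)^2\le C\eta^{d+4}. \tag{B.4}$$

Let $t_j$ be the last coordinate of $x_j$.

**Step 3: Extracting the phase.** Fix $\sigma,\tau$ and restrict $u$ to the vertical line through the points $x_j$. This line meets the free boundary at a height $\rho=\rho^{\sigma,\tau}+O(\eta)$. By Lemma 4.1,

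$$u(t)=\tfrac12\beta\,(t-\rho)_+^2+\tilde u(t),\qquad\|\tilde u\|_{W^{3,\infty}}\le C .$$

Here $\beta=\beta_0+O(\theta)$, where $\beta_0\ge c$ does not depend on $\sigma,\tau$. The third forward difference with step $\eta$ is therefore

$$\Delta^3_\eta u(t_j)=\beta\eta^2\mathsf B\big((t_j-\rho)/\eta\big)+O(\eta^3).$$

The function $\mathsf B\ge0$ is the quadratic B-spline supported on $[-3,0]$, and its integer translates sum to one. For $0<\lambda\le\theta^{-26}$ we have $\lambda\eta\le\theta$, and so

$$\mathcal L_\lambda u:=\frac1{\beta_0\eta^2}\sum_{|j|\le\theta/\eta}e^{\mathrm i\lambda t_j}\Delta_\eta^3u(t_j)=e^{\mathrm i\lambda\rho^{\sigma,\tau}}+O(\theta).$$

The functional $\mathcal L_\lambda$ does not depend on $\sigma,\tau$. It combines at most $1/\eta$ point values with weights $O(\eta^{-2})$. Hence the matrix $(\mathcal L_\lambda v)_{\sigma,\tau}$ has rank at most $r/\eta$. By (B.4),

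$$\|\mathcal L_\lambda u-\mathcal L_\lambda v\|_{\rm rms}\le C\eta^{-5/2}\eta^{(d+4)/2}\le C\theta .$$

**Step 4: Conclusion.** Take $\lambda=\mu\theta^{-18}$ with $\mu<\theta^{-8}$. By (B.3), the matrix $(e^{\mathrm i\lambda\rho^{\sigma,\tau}})$ equals $(e^{\mathrm i\mu\sigma^\top H\tau})$ up to unimodular row and column factors and an entrywise error $O(\theta)$. For large $M$, Lemma 5.1 thus applies with rank $r/\eta$ and gives

$$(r/\eta)^{10\ell}\ge\tfrac14(4/3)^{\lfloor M/600\rfloor}.$$

Since $\ell$ and $\log(1/\eta)$ are $O(\log M)$, this proves (B.2). ∎

### Proof of the upper bound in Theorem 5.2

On the convex hull of $\mathbf a(\Gamma)$, the solutions are bounded in $W^{2,q}$, and $u-\varphi\ge c$ on a fixed strip along $\partial D$. Let $\chi\in C_c^\infty(D)$ equal one outside this strip. For nearby data $\mathbf a_1,\mathbf a_2$, the function $u_1+\chi(\varphi_2-\varphi_1)$ is admissible for the second problem, and vice versa. Adding the two variational inequalities gives

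$$\|u_1-u_2\|_{H^1}\le C\|\mathbf a_1-\mathbf a_2\|_{\mathcal A}. \tag{B.5}$$

For distant data, this bound follows from boundedness.

For $j\le p$, divide the range of $y_j$ into $\lceil(p/j)^{1+s_0}\rceil$ equal intervals. This yields at most $2^p(p^p/p!)^{1+s_0}\le e^{(2+s_0)p}$ boxes. On each box, the data vary by at most $Cp^{-s_0}$. By (B.5), a function that is constant in $y$ on each box achieves this error. Lemma 2.2 with $p=\lfloor\log r/(2+s_0)\rfloor$ completes the proof. ∎

### Proof of Corollary 5.4

Extend $t\mapsto\phi(t+\vartheta_i(x))$ from $[-n,n]$ by reflection to a $4n$-periodic Lipschitz function. Its Jackson approximation of degree $n^4$ has error $O(n^{-3})$. Every function $e^{\mathrm i\lambda\mathbf w_i\cdot y}$ is a product of univariate functions. Hence $v$ lies within $C/n$ of $\mathcal T_{3n^5}$. Theorem 5.2 gives the claim for large $n$. The remaining cases follow because the classes of networks increase with $n$. ∎

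### Proof of Theorem 5.5

Let $h=c\varepsilon$. Set $y_j=0$ for $j>1/h$, and replace the remaining $\psi_j$ by their piecewise linear interpolants on $\lceil1/h\rceil$ equal intervals. The data stay in the convex hull of $\mathbf a(\Gamma)$. By (B.5), the solution changes by $O(h)$.

Take a quasi-uniform mesh of width $h$ on a polytope $D_h\subset D$ whose boundary is within $O(h^2)$ of $\partial D$. Let $u_h$ be the P1 solution with nodal constraints, extended by zero. Let $v_h$ interpolate $u$ at the interior nodes. Then

$$\|u-v_h\|_{L^2}+h\|u-v_h\|_{H^1}\le Ch^2,\qquad u_h\ge\varphi-Ch^2 .$$

With $m=-Lu-f\ge0$, the argument of Falk [10] gives

$$\int_D\kappa\nabla(u_h-u)\cdot\nabla(u_h-v_h)\le\int_Dm(v_h-u)+\int_Dm(\varphi-u_h)\le Ch^2 .$$

Hence $\|u-u_h\|_{H^1}\le Ch$.

The stiffness matrix $\mathbf A$, the load $\mathbf f$ and the nodal obstacle $\boldsymbol\varphi$ have $O(h^{-d})$ nonzero entries. One hidden layer with $O(h^{-2})$ neurons computes them exactly from $y$, using $O(h^{-d-2})$ weights.

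The coefficient vector of $u_h$ is the fixed point of

$$\mathbf u\mapsto\max\{\mathbf u+ch^{2-d}(\mathbf f-\mathbf A\mathbf u),\boldsymbol\varphi\}.$$

The maximum is nonexpansive in the Euclidean norm, so this map contracts in that norm with factor $1-c'h^2$. Thus $O(h^{-2}\log(1/h))$ steps reach any prescribed accuracy that is polynomial in $h$.

Each step needs $O(h^{-d})$ maxima, which ReLU networks represent exactly, and $O(h^{-d})$ products of polynomially bounded numbers. Each product can be computed to any prescribed polynomial accuracy with $O(\log(1/h))$ weights [28, Proposition 3]. By contractivity, these errors are amplified by at most $O(h^{-2})$. Including the channels that pass the data forward, the network has $O(h^{-d-2}\log^2(1/h))$ weights. ∎
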